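# Sharp Rates and Thresholds for Star-Convexity in Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative matrix factorization (NMF) is NP-hard, but its loss often looks convex when probed at random. Bjorck et al. explained this in a planted model: for rank between $\sqrt n$ and $n$, convexity along a random segment fails with probability at most $C\exp(-cn^{1/3})$. We extend this result to every rank, shape and observation pattern, and from segments to high-dimensional regions. For half-normal or uniform entries, for example, the loss is convex on the hull of linearly many random points and star-convex on the hull of exponentially many. We locate the sharp thresholds for the number of points. For single segments we determine the order of the failure exponent, which is $nr^{1/3}$ between random points and $\frac14(n+m)\log r$ towards the planted solution.

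## 1 Introduction

NMF approximates a data matrix by a product of two non-negative factors. The problem is NP-hard (Vavasis, 2009), yet local search tends to work well on it. This suggests studying the loss on typical instances.

Bjorck et al. (2021) did so for a planted $n\times m$ matrix of rank $r$, with $m\asymp n$ and $r\asymp n^\gamma$ for $\gamma\in[1/2,1]$. Their main theorem states that the loss is convex on the segment from a random point to another random point, or to the planted solution. Their bound on the failure probability is $C\exp(-cn^{1/3})$, or $C\exp(-cr^{1/3})$ when a constant fraction of the entries is observed.

We strengthen this theorem in three ways. First, we allow all dimensions and observation patterns, and prove convexity and star-convexity uniformly over large regions. Second, we give matching upper and lower bounds on the failure exponents for segments. Third, we find how many random points the regions can contain. The sharp results hold throughout the earlier regime, including its case of missing data.

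## 2 NMF and Star-Convexity

Let $X\in\mathbb R^{n\times m}$ be observed on a set $\Omega$ of entries. NMF minimizes

$$\ell(U,V)=\frac12\sum_{(i,j)\in\Omega}\big([UV]_{ij}-X_{ij}\big)^2\tag{1}$$

over points $\mathbf x=(U,V)\in\mathbb R_+^{n\times r}\times\mathbb R_+^{r\times m}$. We write $N=|\Omega|$, and $\Delta$ for the largest number of observed entries in a row or column.

**Definition 1.** *A function $f$ is **star-convex** towards $\mathbf x^*$ on a convex set $S\ni\mathbf x^*$ if $f(t\mathbf x+(1-t)\mathbf x^*)\le tf(\mathbf x)+(1-t)f(\mathbf x^*)$ for all $\mathbf x\in S$ and $t\in[0,1]$.*

In the earlier theorem, $S$ is one random segment. We take $S$ to be the convex hull of many random initializations, which consists of feasible points.

## 3 Proving Typical-Case Star-Convexity

**Assumption 1.** *The entries of $\mathbf x^*=(U^*,V^*)$ and of $\mathbf x_1,\dots,\mathbf x_k$ are iid from a fixed non-negative sub-Gaussian law with mean $\mu$ and variance $\sigma^2>0$. The data matrix is $X=U^*V^*$, and $\Omega$ is independent of these points.*

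This includes every law allowed by Bjorck et al. Put $\rho=\mu^2/\sigma^2$.

**Theorem 1 (Main).** *Let $n,m,r\ge1$ be arbitrary and let Assumption 1 hold. If $\Omega\neq\emptyset$ is fixed, put $\tau=\min(N/\Delta,\sqrt{Nr})$. If entries are observed independently with probability $p$, put $\tau=\min(n,m,\sqrt{pnm})$. There are $c,C>0$, depending only on the entry law, such that each of the following holds with probability at least $1-Ce^{-c\tau}$.*

*(a) If $k\le2+c\tau$, then $\ell$ is convex on the affine hull of $\mathbf x_1,\dots,\mathbf x_k$.*

*(b) If $k=1$, or if $\rho>1$ and $k\le c\tau$, then $\ell$ is convex on the affine hull of $\mathbf x^*,\mathbf x_1,\dots,\mathbf x_k$.*

*(c) If $\rho>1/2$ and $k\le e^{c\tau}$, then $\ell$ is star-convex towards $\mathbf x^*$ on $\operatorname{conv}(\mathbf x^*,\mathbf x_1,\dots,\mathbf x_k)$.*

Part (a) with $k=2$ and part (b) with $k=1$ give all claims of the earlier theorem with failure probability $Ce^{-cn}$, even at rank one. For growing matrices, convexity on these lines needs only $pnm\to\infty$.

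Our sharp results use the following regime.

**Assumption 2.** *As $n\to\infty$, we have $m\asymp n$, $r\to\infty$ and $r=O(n)$. Entries are observed independently with a fixed probability $p\in(0,1]$.*

**Theorem 2 (Failure exponents).** *Under Assumptions 1 and 2:*

*(a) $\mathbb P\big(\ell\text{ is not convex on }[\mathbf x_1,\mathbf x_2]\big)=\exp\big(-\Theta(nr^{1/3})\big)$.*

*(b) $\mathbb P\big(\ell\text{ is not convex on }[\mathbf x_1,\mathbf x^*]\big)=\exp\big(-(\tfrac14+o(1))(n+m)\log r\big)$.*

*(c) $\mathbb P\big(\ell\text{ is not star-convex towards }\mathbf x^*\text{ on }[\mathbf x_1,\mathbf x^*]\big)=\exp\big(-\Theta(n\sqrt r)\big)$.*

To state the thresholds, define

$$\Phi(k)=\frac n{k+2n/\rho}+\frac m{k+2m/\rho},\qquad \Psi=\min\Big\{\frac{ny^2+mz^2}2:(1-y)^2+(1-z)^2\le\frac1\rho\Big\}.$$

We write "whp" for "with probability tending to one". A property has *threshold $k=k^*$* if, for each fixed $\theta\in(0,1)$, it holds whp for $k\le(1-\theta)k^*$ and fails whp for $k\ge(1+\theta)k^*$. Thresholds for $\log k$ are defined in the same way.

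**Theorem 3 (Thresholds).** *Under Assumptions 1 and 2:*

*(a) Convexity on $\operatorname{conv}(\mathbf x_1,\dots,\mathbf x_k)$ has threshold $k=n+m$.*

*(b) If $\rho>1$, convexity on $\operatorname{conv}(\mathbf x^*,\mathbf x_1,\dots,\mathbf x_k)$ has threshold $k=\Phi^{-1}(1)$. If $\rho<1$, it fails whp for some fixed $k$.*

*(c) If $\rho>1/2$, star-convexity towards $\mathbf x^*$ on that hull has threshold $\log k=\Psi$. If $\rho<1/2$, it fails whp for some fixed $k$.*

### 3.1 Proof Strategy

Following Bjorck et al., we expand the loss along a line as a quartic. Write $\mathbf x_0=\mathbf x^*$ and scale so that $\sigma=1$. At the point $\sum_s\lambda_s\mathbf x_s$, the curvature in direction $\sum_sh_s\mathbf x_s$ is approximately

$$2Nr\big(|\lambda|^2|h|^2+2\langle\lambda,h\rangle^2-h_0^2+\rho Q(h)\big).\tag{2}$$

Here $Q$ is a positive semidefinite random quadratic form of rank at most $n+m$, with $\mathbb EQ(h)=|h|^2$. It is built from the row sums of the left factors and the column sums of the right factors.

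The earlier proof discards $Q$. Towards the planted solution this is not possible, because the other terms of (2) cancel at the midpoint. Fact 10 of that paper misses the cancellation through a sign error. It assigns mean $2rmn\sigma^4$ to $\langle U_2V_2-U^*V^*,(U^*-U_2)(V^*-V_2)\rangle$, but this variable changes sign when the two iid points are swapped, so its mean is zero. Theorem 1(b) shows that their conclusion is nevertheless true.

**Concentration of measure.** The error in (2) consists of a cubic and a quartic form. We bound both for an arbitrary $\Omega$ by conditioning on one factor at a time. Their tails give the exponents $nr^{1/3}$ and $n\sqrt r$.

**Proof sketch for sharpness.** The form $Q$ fluctuates more than these errors. Convexity towards $\mathbf x^*$ can fail once $Q(h)$ drops to about $r^{-1/2}$, which has probability about $r^{-(n+m)/4}$. The three thresholds come from the kernel of $Q$, its resolvent, and its minimum over a simplex. Full proofs are in Appendices A and B.

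## 4 Examples

For square matrices, $\Phi^{-1}(1)=2(1-1/\rho)n$ and $\Psi=(1-1/\sqrt{2\rho})^2n$. Theorem 3 gives the following thresholds, none of which depends on $r$ or $p$.

| entry law | $\rho$ | convex, without $\mathbf x^*$ | convex, with $\mathbf x^*$ | star-convex |
|---|---|---|---|---|
| half-normal | $2/(\pi-2)$ | $k=2n$ | $k=(4-\pi)n$ | $\log k\approx0.217n$ |
| uniform on $[0,1]$ | $3$ | $k=2n$ | $k=4n/3$ | $\log k\approx0.350n$ |

Sparse factors behave differently. Bernoulli entries with mean below $1/3$ have $\rho<1/2$. The loss is then whp convex on a random segment to $\mathbf x^*$, but star-convexity fails on the hull of boundedly many such segments.

## 5 Related Work

The closest result, and the strongest we know for this question, is that of Bjorck et al. (2021). It rests on the concentration inequality of Meckes and Szarek (2012). Linear interpolation in neural networks is studied by Goodfellow et al. (2015) and Lucas et al. (2021), and curvature on random subspaces by Fort and Scherlis (2019). Zhang (2025) constructs spurious local minima for non-negative low-rank recovery.

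Several of our tools are standard. Lemma 1 is a polynomial concentration bound of the kind treated in general by Adamczak and Wolff (2015). Combining nets with small-ball bounds follows Litvak et al. (2005). Lemma 3 is a resolvent calculation in the manner of Marchenko and Pastur (1967). Exponential thresholds for random hulls go back to Dyer et al. (1992), and our proof of Theorem 3(c) combines exponential tilting with Maurey's averaging argument.

## 6 Conclusions

Typical-case convexity in NMF extends to all ranks and to regions spanned by many random points. The ratio $\mu^2/\sigma^2$ determines how large a region containing the planted solution can be. These are geometric statements. They do not imply convergence of gradient descent, whose iterates can leave the regions considered.

## A Proofs

### A.1 Overview

Section A.2 derives the main inequality. Sections A.3–A.5 prove Theorems 1–3, using the lemmas of Section A.6 and the algebraic facts of Appendix B.

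We scale so that $\sigma=1$ and $\rho=\mu^2$. Constants $c,C>0$ may change between lines. They depend on the entry law and, under Assumption 2, also on $p$, $\theta$ and the constants implicit in that assumption. The notation $O_P,o_P$ refers to bounds in probability.

### A.2 Notation and the Main Inequality

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle A,B\rangle_\Omega=\sum_\Omega A_{ij}B_{ij}$. Let $\omega$ be the indicator matrix of $\Omega$.

Let $Y_s,Z_s$ be the centered versions of the factors of $\mathbf x_s=(U_s,V_s)$, for $0\le s\le k$. For $v\in\mathbb R^{k+1}$ put $Y(v)=\sum v_sY_s$ and $Z(v)=\sum v_sZ_s$. Define

$$a(v)=\frac{Y(v)\mathbf 1}{\sqrt r},\quad b(v)=\frac{Z(v)^T\mathbf 1}{\sqrt r},\quad M(v)_{ij}=\sqrt r\big(a_i(v)+b_j(v)\big),\quad P(v,v')=Y(v)Z(v').$$

Write $(a(v),b(v))=Gv$, and let $g_s$ be the columns of $G$. The entries of $G$ are iid, centered, of variance one and uniformly sub-Gaussian. So are those of $Y(v)$ and $Z(v)$ for a fixed unit vector $v$.

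Define the symmetric matrix $L$ and the form $Q$ by

$$(a,b)^TL(a,b)=\frac1{2N}\sum_\Omega(a_i+b_j)^2,\qquad Q(v)=v^TG^TLGv=\frac{\|M(v)\|_\Omega^2}{2Nr}.$$

Then $L\succeq0$, $\operatorname{tr}L=1$ and $\|L\|\le\Delta/N$. Our error terms are the multilinear forms

$$\begin{aligned}
T_2(v_1,v_2)&=v_1^TG^TLGv_2-\langle v_1,v_2\rangle,\\
T_3(v_1,v_2,v_3)&=\langle M(v_1),P(v_2,v_3)\rangle_\Omega/(Nr),\\
T_4(v_1,v_2,v_3,v_4)&=\langle P(v_1,v_2),P(v_3,v_4)\rangle_\Omega/(Nr)-\langle v_1,v_3\rangle\langle v_2,v_4\rangle.
\end{aligned}$$

Let $\epsilon$ be the maximum of $|T_3|$ and $|T_4|$ over unit vectors. Let $\epsilon_\infty$ be their maximum over the basis vectors $e_0,\dots,e_k$.

**Convexity.** For $\sum\lambda_s=1$ and $\sum h_s=0$, let $H(\lambda,h)$ be the second derivative of $\ell(\sum_s(\lambda_s+th_s)\mathbf x_s)$ at $t=0$. By Fact 1,

$$\frac{H(\lambda,h)}{2Nr}=|\lambda|^2|h|^2+2\langle\lambda,h\rangle^2-h_0^2+\rho Q(h)+O\big(\epsilon(1+|\lambda|^2)|h|^2\big).\tag{3}$$

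When $\epsilon\le c$, the first term absorbs the part of the error that grows with $\lambda$. Since $|\lambda|^2\ge1/(k+1)$, on the whole affine hull we have

$$\frac{H(\lambda,h)}{2Nr}\ge\rho Q(h)-h_0^2+\Big(\frac1{k+1}-C\epsilon\Big)|h|^2.\tag{4}$$

**Star-convexity.** Let $h=\nu-e_0$, where $\nu$ is a probability vector supported on $\{1,\dots,k\}$. Put $w=|h|^2=1+|\nu|^2$ and $\ell_h(t)=\ell(\mathbf x_0+t\sum h_s\mathbf x_s)$. As $\ell_h(0)=0$, star-convexity on the convex hull means that every $\ell_h(t)/t$ is non-decreasing on $(0,1]$. By Fact 2,

$$\frac2{Nr}\frac{d}{dt}\frac{\ell_h(t)}t=2\rho Q(h)-1+3(tw-1)^2+2(1-t)w+E.\tag{5}$$

Here $E$ is a combination, with bounded coefficients, of terms $T_3(h,\cdot,\cdot)$ and $T_4$ with arguments in $\{h,e_0\}$. Since $\sum|h_s|=2$, we have $|E|\le C\epsilon_\infty$.

**Union bounds.** A multilinear form of degree at most four has norm at most twice its maximum on a $1/8$-net of the sphere. A bound for fixed arguments therefore extends to all unit vectors at a cost $17^{4(k+1)}$ in probability. Extending it to all basis vectors costs $(k+1)^4$.

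### A.3 Proving the Main Theorem

First fix $\Omega$. Apply Lemma 1 with $t=\delta\tau$, for a small constant $\delta$. We may assume $t\ge1$, since otherwise the claim is vacuous for large $C$. Each of $\tau\Delta$, $\tau r$, $\tau^2$ and $\tau\log N$ is at most $Nr$. So the parameters of the lemma satisfy $\eta^2\le4\delta$ and $\zeta^2\le\delta$.

If $k\le2+c\tau$ with $c$ small compared with $\delta$, the union bound gives

$$\epsilon\le C\sqrt\delta,\qquad Q(h)\ge(1-C\sqrt\delta)|h|^2\quad\text{for all }h,$$

with the required probability. For small $\delta$, the right side of (4) is then non-negative in each case:

- In (a), we have $h_0=0$.
- In (b) with $k=1$, we have $h_0^2=|h|^2/2$.
- In (b) with $\rho>1$, we use $h_0^2\le|h|^2$.

If $k\le e^{c\tau}$, all three forms are at most $C\sqrt\delta$ in absolute value on basis vectors, with the required probability. Hence $Q(\nu-e_0)\ge1-C\sqrt\delta$ for all $\nu$. So (5) is at least $2\rho-1-C\sqrt\delta>0$, which proves (c).

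**Unobserved data.** For random $\Omega$ we may assume $pnm\ge1$. Chernoff's bound gives $N\ge pnm/2$ except with probability $e^{-pnm/8}$. Put $D=p\max(n,m)+\sqrt{pnm}$. The expected number of observed entries with at least $6D$ other observed entries in their row, or in their column, is at most
$$2pnm\,2^{-6D}\le Ce^{-\sqrt{pnm}}.$$
Outside these events, $\Delta\le7D$, so $\min(N/\Delta,\sqrt{Nr})\ge\frac1{28}\min(n,m,\sqrt{pnm})$. Now condition on $\Omega$. ∎

### A.4 Proving the Failure Exponents

Under Assumption 2, we have $\Delta\le Cn$, and $N\ge pnm/2$ except with probability $e^{-cn^2}$. Apply Lemma 1 with $t=\beta n$, where $1\le\beta\le c\sqrt r$. For fixed unit arguments, except with probability $Ce^{-\beta n}$,

$$\eta\le C\beta/\sqrt r,\qquad|T_4|\le C\beta/\sqrt r,\qquad|T_3|\le C\beta^{3/2}/\sqrt r.\tag{6}$$

**Upper bound in (a).** Take $k=2$ and $\beta=cr^{1/3}$. Then $\epsilon$ is at most a small constant. Since $Q\ge0$ and $h_0=0$, inequality (4) gives convexity.

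**Upper bound in (b).** Take $k=1$ and $\beta=(1+m/n)\log r$. Outside an event of probability $Cr^{-(n+m)}$, non-convexity and (4) force
$$Q\big((e_1-e_0)/\sqrt2\big)\le Cr^{-1/2}(\log r)^{3/2}.$$
By Lemma 2, for each fixed $\gamma\in(0,1)$ this has probability at most $r^{-(1-\gamma-o(1))(n+m)/4}$. Let $\gamma\downarrow0$.

**Upper bound in (c).** Take $k=1$, $h=e_1-e_0$ and $\beta=c\sqrt r$. The matrices $(a_i+b_j)_{(i,j)\in\Omega}$ form a space of dimension at most $n+m$. Apply the last bound of Lemma 1 on a $1/2$-net of its unit sphere. Except with probability $C5^{n+m}e^{-\beta n}\le Ce^{-\beta n/2}$, the error in (5) satisfies $|E|\le C\eta(1+\sqrt{Q(h)})$. As $w=2$, expression (5) equals
$$2\rho Q(h)+12t^2-16t+6+E\ \ge\ \tfrac23-C\eta-C\eta^2>0.$$

**Reducing the lower bounds to $p=1$.** Each violation constructed below has the form $\sum_{ij}\phi_{ij}<0$, where $\phi_{ij}$ is the contribution of entry $(i,j)$. Given the factors, $S=\sum(\omega_{ij}-p)\phi_{ij}$ has mean zero and $\mathbb ES^4\le C(\mathbb ES^2)^2$. Hölder's inequality gives $\mathbb ES_-=\frac12\mathbb E|S|\ge c(\mathbb ES^2)^{1/2}$, so $\mathbb P(S\le0)\ge c$ by Cauchy–Schwarz. When $S\le0$, the violation persists on $\Omega$. We may therefore take $p=1$.

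**A change of measure.** For a generic entry $\xi$, put $\chi=1_{\{\xi>\mu\}}-\mathbb P(\xi>\mu)$ and $\delta=\mathbb E\xi\chi>0$. To *tilt an entry by* $\alpha\in[0,1]$, give it density $1+\alpha\chi$. This raises its mean by $\alpha\delta$, at most doubles its absolute moments, and costs relative entropy at most $\alpha^2$. If an event has probability at least $1/2$ under a tilted law $\mathbb P'$, the data-processing inequality shows that its original probability is at least

$$\tfrac14\exp\big(-2\,\mathrm{KL}(\mathbb P'\|\mathbb P)\big).\tag{7}$$

We tilt whole columns of left factors and whole rows of right factors. The entries of any product $U_sV_{s'}$ then have a common mean and variance $O(r)$. Their average is a sum of $r$ independent products of a column average and a row average, so its variance is $O(r/n)=O(1)$.

On a segment, split the residual $UV-X$ into its average and the orthogonal remainder. This gives

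$$\frac{2\ell(t)}{nm}=\big(\pi(t)+\pi_1(t)\big)^2+\pi_2(t).\tag{8}$$

Here $\pi(t)$ is the expected residual entry. The polynomials $\pi_1$ and $\pi_2\ge0$ have coefficients $O_P(1)$ and $O_P(r)$ respectively, uniformly over the tilts. Below, $K$ is a large constant.

**Lower bound in (a).** Put $q=\lceil Kr^{1/3}\rceil$. Tilt the first $q$ columns of $U_1$ and the first $q$ rows of $V_1$ by $1$. Tilt all of $U_0$ by $r^{-1/3}$. The entropy cost is $O(Knr^{1/3})$. On $t\mathbf x_1+(1-t)\mathbf x_2$,
$$\pi(t)=q(2\mu\delta t+\delta^2t^2)-\mu\delta r^{2/3}.$$
The second derivative of (8) at zero is $-(4\mu\delta^3K+o_P(1))r+\pi_2''(0)$. For large $K$ it is negative with $\mathbb P'$-probability at least $1/2$. Apply (7).

**Lower bound in (c).** Put $q=\lceil K\sqrt r\rceil$. Tilt the first $q$ columns of $U_1$ and the first $q$ rows of $V_0$ by $1$, at cost $O(Kn\sqrt r)$. On $t\mathbf x_1+(1-t)\mathbf x_0$ we get $\pi(t)=q\delta^2t(1-t)$. So (8) is $O_P(r)$ at $t=1$, uniformly in $K$, and at least $(K^2\delta^4/16-o_P(1))r$ at $t=1/2$. For large $K$, we have $\ell(1/2)>\ell(1)/2$ with $\mathbb P'$-probability at least $1/2$. Apply (7).

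**Lower bound in (b).** For corresponding rows $y,y'$ of $Y_0,Y_1$, consider the event

$$|\langle y'-y,\mathbf 1\rangle|\le r^{1/4},\qquad\langle y,y'\rangle\le-K\sqrt r,\qquad|y|^2,|y'|^2\in[r/2,2r].\tag{9}$$

The iid vectors $((y_l'-y_l)/\sqrt2,\ y_ly_l')$ are centered with identity covariance. By the two-dimensional Berry–Esseen bound, the first two conditions have probability at least $c_Kr^{-1/4}-Cr^{-1/2}$. The last condition fails with probability $O(1/r)$. So (9) has probability at least $\frac12c_Kr^{-1/4}$ for large $r$.

Condition on (9) for all $n$ row pairs of $Y_0,Y_1$ and all $m$ column pairs of $Z_0,Z_1$. These events are independent. Put $\bar\phi=\ell''(1/2)/(nm)$. By Fact 3, for large $K$ we have $|\bar\phi|\le Cr^2$ and $\mathbb E\bar\phi\le-\sqrt r$ under this conditioning. Hence $\bar\phi<0$ with conditional probability at least $cr^{-3/2}$. The unconditional probability is at least $cr^{-3/2}(cr^{-1/4})^{n+m}$. ∎

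### A.5 Proving the Thresholds

Each property is preserved when $k$ decreases. So we may take $k$, or $\log k$ in (c), to be $1\pm\theta$ times its threshold, up to rounding. By (6) with a large constant $\beta$, we have $\epsilon=o_P(1)$ when $k=O(n)$, and $\epsilon_\infty=o_P(1)$ when $\log k=O(n)$.

Whp, all row and column counts of $\Omega$ are $1+o(1)$ times their means, and $\|\omega-p\mathbf 1\mathbf 1^T\|=O(\sqrt n)$. Writing $\bar a,\bar b$ for coordinate averages, we obtain, uniformly in $a,b$,

$$(a,b)^TL(a,b)=\frac{|a|^2}{2n}+\frac{|b|^2}{2m}+\bar a\bar b+o_P(1/n)\big(|a|^2+|b|^2\big).\tag{10}$$

**Part (a), below the threshold.** Let $k\le(1-\theta)(n+m)$. Whp $\|G\|=O(\sqrt n)$, so the seminorm $\sqrt Q$ is $C_0$-Lipschitz for a constant $C_0$. Take a $\delta$-net of the sphere with at most $(3/\delta)^{k+1}$ points. By Lemma 2, the probability that $\sqrt Q\le2C_0\delta$ somewhere on the net is at most
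$$(3/\delta)^{k+1}\big[(C\delta)^{(1-\theta/2)(n+m)}+e^{-cn^2}\big].$$
This tends to zero for a small constant $\delta$. Thus whp

$$Q(h)\ge c|h|^2\quad\text{for all }h\in\mathbb R^{k+1}.\tag{11}$$

Inequality (4) with $h_0=0$ gives convexity.

**Part (a), above the threshold.** Partition $\{1,\dots,k\}$ into $I,I'$ with $|I|-(n+m)\asymp n$ and $|I'|\asymp n$. Let $\lambda$ be uniform on $I'$ and put $d=|I|-n-m-1$. Using only the points indexed by $I$, choose orthonormal vectors $h_1,\dots,h_d$ supported on $I$, with zero coordinate sums and $Gh_l=0$.

Let $\mathsf H$ be the matrix of $H(\lambda,\cdot)$ in this basis. By (3), $\|\mathsf H\|=o_P(n^2r)$. Convexity would give $\mathsf H\succeq0$, and therefore

$$\sum_l\mathsf H_{1l}^2\le\|\mathsf H\|\,\mathsf H_{11}.\tag{12}$$

We show that (12) fails whp.

*The right side.* Bessel's inequality gives
$$\sum_l\big(|Y(h_l)^T\mathbf 1|^2+|Z(h_l)\mathbf 1|^2\big)\le\sum_{s\in I}\big(|Y_s^T\mathbf 1|^2+|Z_s\mathbf 1|^2\big)=O_P(n^2r).$$
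Number the basis so that $h_1$ has the smallest summand, which is then $O_P(nr)$. A $1/2$-net and the norm bound in A.6 give $\sup_{|h|=1}(\|Y(h)\|+\|Z(h)\|)=O_P(\sqrt n)$. Thus $W=P(h_1,h_1)$, which has rank at most $r$, satisfies
$$\|W\|_F^2+|W\mathbf 1|^2+|W^T\mathbf 1|^2=O_P(n^2r).$$
The entrywise product $W'=\omega\circ W$ satisfies the same bound. Indeed, $W$ is independent of $\omega$, so $\mathbb E_\omega|W'\mathbf 1|^2\le|W\mathbf 1|^2+\|W\|_F^2$, and likewise for the transpose.

Condition on $\Omega$ and the points indexed by $I$. For $v$ supported outside $I$,
$$\mathbb E\langle M(v),W'\rangle^2=r|v|^2\big(|W'\mathbf 1|^2+|W'^T\mathbf 1|^2\big),\qquad\mathbb E\langle P(v,v),W'\rangle^2=r|v|^4\|W'\|_F^2.$$
In the notation of Fact 1 with $h=h_1$, this gives $\langle W_0,W_2\rangle_\Omega=O_P(nr)$. Also $M(h_1)=0$ and $|\lambda|^2=O(1/n)$, so
$$\|W_1\|_F^2\le O_P(n)\big(\|Y(\lambda)\|_F^2+\|Z(\lambda)\|_F^2\big)=O_P(nr).$$
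Hence $\mathsf H_{11}=O_P(nr)$, and the right side of (12) is $o_P(n^3r^2)$.

*The left side.* For $l\ge2$ put $B_l=\omega\circ(P(h_1,h_l)+P(h_l,h_1))$. Whp, $\|B_l\|_F^2=Nr(2+O(\epsilon))\ge cn^2r$ for all $l$. Condition on everything except $\mathbf x_0$, with this lower bound in force. Then $\mathsf H_{1l}$ is a constant minus $\langle U_0V_0,B_l\rangle$.

This inner product is a sum of $r$ iid terms. After centering, each has the form $y^TB_lz+\mu y^TB_l\mathbf 1+\mu\mathbf 1^TB_lz$. These three summands are orthogonal, and the tail bounds in A.6 show that each has $L^3$ norm at most $C$ times its $L^2$ norm. The whole sum has variance at least $r\|B_l\|_F^2\ge cn^2r^2$. The Berry–Esseen bound therefore gives
$$\mathbb P(|\mathsf H_{1l}|\le\delta nr)\le C\delta+Cr^{-1/2}.$$
By Markov's inequality, at least half of these entries exceed $\delta nr$ in absolute value, except with probability $C\delta+o(1)$. The left side of (12) is then at least $c\delta^2n^3r^2$. Since $\delta$ is arbitrary, (12) fails whp.

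**Part (b), below the threshold.** Let $\rho>1$ and $k^*=\Phi^{-1}(1)$. Since $\Phi(0)=\rho$ and $\Phi(k)<(n+m)/k$, we have $cn\le k^*<n+m$. Also $-\Phi'\asymp1/n$ on $[0,2k^*]$. The function $\varphi(u)=u\Phi(ku)$ is increasing and $\rho$-Lipschitz on $[0,\infty)$.

Take $R$ and $u=R_{00}$ from Lemma 3. Below the threshold, $\varphi(1)\ge1+c$. So whp $u\le1-c_1$, with $c_1>0$ independent of $\kappa$. Cauchy–Schwarz gives
$$h_0^2\le u\,h^TR^{-1}h\le(1-c_1)\big(\kappa|h|^2+\rho Q(h)\big).$$
By (11), for a small constant $\kappa$,
$$\rho Q(h)-h_0^2\ge c_1\rho Q(h)-\kappa|h|^2\ge c|h|^2.$$
Now (4) gives convexity.

**Part (b), above the threshold.** Here $\varphi(1)\le1-c$. Lemma 3 with $\kappa=c/2$ gives $u\ge1+c_1$ whp. The vector $h=Re_0$ satisfies $|h|\le1/\kappa$ and
$$\rho Q(h)-h_0^2\le h^TR^{-1}h-u^2=u-u^2\le-c_1.$$
The columns of $G$ are exchangeable, so $\mathbb E\langle\mathbf 1,h\rangle^2=\mathbb E|R\mathbf 1|^2/(k+1)\le\kappa^{-2}$. Projecting $h$ onto $\mathbf 1^\perp$ thus changes $h$, and hence $\rho Q(h)-h_0^2$, by $o_P(1)$. With this direction and $\lambda=\mathbf 1/(k+1)$, identity (3) gives $H<0$ whp.

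**Part (c), below the threshold.** Let $\rho>1/2$, so that $\Psi\asymp n$. Whp $\max_s|g_s|=O(\sqrt n)$. Subtract the coordinate averages from $a(e_0)$ and $b(e_0)$, and rescale the results to vectors $\hat a,\hat b$ of norms $\sqrt n,\sqrt m$. Put
$$y_s=\langle a(e_s),\hat a\rangle/n,\qquad z_s=\langle b(e_s),\hat b\rangle/m.$$
Then $y_0,z_0=1+o_P(1)$. The main term of (10) is at least $|a-\bar a\mathbf 1|^2/(2n)+|b-\bar b\mathbf 1|^2/(2m)$. Thus, uniformly in $\nu$,

$$2Q(\nu-e_0)\ge(1-y)^2+(1-z)^2-o_P(1),\qquad(y,z)=\sum_s\nu_s(y_s,z_s).\tag{13}$$

An entry of $G$ has log-moment generating function $\psi(t)=r\psi_1(t/\sqrt r)$, where $\psi_1$ is that of a centered factor entry. Taylor's theorem near zero and the sub-Gaussian bound elsewhere give $\psi(t)\le t^2/2+C|t|^3/\sqrt r$ for all $t$.

Whp $\sum|\hat a_i|^3+\sum|\hat b_j|^3=O(n)$. Condition on such an $\mathbf x_0$. For $s\ge1$, a unit vector $(\alpha_1,\alpha_2)$ and $0\le t=O(\sqrt n)$, Chernoff's bound gives
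$$\mathbb P\big(\alpha_1\sqrt n\,y_s+\alpha_2\sqrt m\,z_s\ge t\big)\le e^{-t^2/2+o(n)}.$$
Take $t^2/2=(1-2\theta/3)\Psi$. Apply a union bound over $s$ and a sufficiently fine fixed net of the circle. Whp every $(y_s,z_s)$ with $s\ge1$ lies in the ellipse
$$(ny^2+mz^2)/2\le(1-\theta/2)\Psi.$$
So do all their convex combinations. This ellipse has distance at least $c$ from the disc defining $\Psi$. By (13), $2\rho Q(\nu-e_0)\ge1+c$ for all $\nu$, and (5) is positive.

**Part (c), above the threshold.** Move the minimizer defining $\Psi$ slightly towards $(1,1)$. This gives $(y,z)$ with
$$(ny^2+mz^2)/2\le(1+\theta/2)\Psi,\qquad\rho\big[(1-y)^2+(1-z)^2\big]\le1-c.$$
Form $f\in\mathbb R^{n+m}$ from $(y\,a(e_0),z\,b(e_0))$ by setting coordinates larger than $r^{1/4}$ in absolute value to zero. This changes the vector by $o_P(\sqrt n)$. So whp $|f|^2/2\le(1+\theta/2)\Psi+o(n)$. Condition on such an $\mathbf x_0$.

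Give a fresh column $g$ the density $\exp(\langle f,g\rangle-\sum_i\psi(f_i))$. Uniformly on $[-r^{1/4},r^{1/4}]$ we have $\psi''=1+o(1)$. The tilted coordinates are therefore independent, with means $(1+o(1))f_i$ and variances $1+o(1)$. For any fixed vector $S$ with $|S|=O(\sqrt n)$, we get $\langle S,g-f\rangle=o_P(n)$. By Markov's inequality, the event

$$|S+g-f|^2\le|S|^2+4(n+m)\tag{14}$$

has tilted probability at least $1/2$. Under the tilted law, the log-density has mean $|f|^2/2+o(n)$ and variance $O(n)$. So (14) has original probability at least $e^{-(1+\theta/2)\Psi-o(n)}$.

Split the $k$ points into $q$ groups of almost equal size, where $q$ is a large constant. Start with $S=0$. From each group in turn, choose a column satisfying (14) and add $g-f$ to $S$. Since $k\ge e^{(1+\theta)\Psi}$, this succeeds whp.

Let $\nu$ be uniform on the chosen indices. Then $|G\nu-f|^2\le4(n+m)/q$, so (10) gives
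$$2\rho Q(\nu-e_0)\le1-c+Cq^{-1/2}+o_P(1).$$
As $w=1+1/q$, expression (5) is negative at $t=1$ for large $q$.

**Small $\rho$.** Fix $k$, let $\nu$ be uniform on $\{1,\dots,k\}$, and put $h=\nu-e_0$. By Lemma 1, $Q(h)\to1+1/k$ in probability. At $\lambda=\mathbf 1/(k+1)$, expression (3) tends to $\rho-1+(\rho+1)/k$. At $t=1$, expression (5) tends to $2\rho-1+2\rho/k+3/k^2$. For large $k$, these are negative when $\rho<1$ and $\rho<1/2$ respectively. ∎

### A.6 Concentration

We use four standard results. In the first three, $\xi$ is a vector and $A$ an $n_1\times n_2$ matrix, each with independent centered entries of bounded sub-Gaussian norm. The coefficients $v,B$ are fixed, and each bound fails with probability at most $2e^{-t}$.

- **Hoeffding** (Vershynin, 2018, Theorem 2.6.3): $|\langle v,\xi\rangle|\le C|v|\sqrt t$.
- **Hanson–Wright** (Rudelson and Vershynin, 2013, Theorem 1.1): $|\xi^TB\xi-\mathbb E\xi^TB\xi|\le C(\|B\|_F\sqrt t+\|B\|t)$.
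- **Norm bound** (Vershynin, 2018, Theorem 4.4.5): $\|A\|^2\le C(n_1+n_2+t)$.
- **Berry–Esseen** (Bentkus, 2005): let $\xi_i$ be independent centered vectors in dimension one or two whose sum has identity covariance. On convex sets, the law of the sum differs from the standard Gaussian law by at most $C\sum\mathbb E|\xi_i|^3$.

Hanson–Wright also applies to bilinear forms in $Z(v),Z(v')$ for unit vectors $v,v'$. Such a form has matrix $vv'^T\otimes B$ in the entries of all the $Z_s$. This matrix has the same norms as $B$, and trace $\langle v,v'\rangle\operatorname{tr}B$. The same applies to $Y$ and $G$.

**Lemma 1.** *Fix $\Omega\ne\emptyset$, unit vectors $v_1,\dots,v_4$, an $n\times m$ matrix $B$ and $t\ge1$. Put*
$$\Gamma=\Delta+r+t+\log N,\qquad\eta=\sqrt{t\Gamma/(Nr)},\qquad\zeta=\sqrt{t\Delta/N}.$$
*If $\eta\le1$, then with probability at least $1-Ce^{-t}$,*
$$|T_2|\le C(\zeta+\zeta^2),\quad|T_3|\le C\eta(1+\zeta),\quad|T_4|\le C\eta,\quad|\langle B,P(v_2,v_3)\rangle_\Omega|\le C\eta\sqrt{Nr}\,\|B\|_\Omega.$$

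**Proof.** The bound on $T_2$ is Hanson–Wright with $\|L\|_F^2\le\|L\|\le\Delta/N$.

Let $Y^j(v)$ consist of the rows $i$ of $Y(v)$ with $(i,j)\in\Omega$. At most $N$ of these matrices are non-empty. So the norm bound gives $\max_j\|Y^j(v)\|^2\le C\Gamma$ for each of our unit vectors.

Let $d_i$ count the observed entries in row $i$, so that $\sum d_i^2\le N\Delta$. For any two of our unit vectors, Hanson–Wright gives
$$\sum_j\langle Y^j(v),Y^j(v')\rangle=\sum_{i,l}d_iY(v)_{il}Y(v')_{il}=Nr\langle v,v'\rangle+O\big(\sqrt{N\Delta rt}+\Delta t\big).$$
The error is $O(Nr\eta)$. In particular, $\sum_j\|Y^j(v)\|_F^2\le CNr$.

Condition on left factors satisfying these bounds. Then $\langle P(v_1,v_2),P(v_3,v_4)\rangle_\Omega$ is bilinear in $Z(v_2),Z(v_4)$, with diagonal blocks $Y^j(v_1)^TY^j(v_3)$. Its matrix has operator norm at most $C\Gamma$, squared Frobenius norm at most $C\Gamma Nr$, and trace $Nr(\langle v_1,v_3\rangle+O(\eta))$. Hanson–Wright gives $|T_4|\le C\eta$.

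Next, $\langle B,P(v_2,v_3)\rangle_\Omega$ is linear in $Z(v_3)$, with coefficient norm at most $C\sqrt\Gamma\|B\|_\Omega$. Hoeffding gives the last bound. This argument also allows $B$ to depend on the left factors. Use it with $B_{ij}=\sqrt r\,a_i(v_1)$, for which Hanson–Wright gives
$$\|B\|_\Omega^2=r\sum_id_ia_i(v_1)^2\le CNr(1+\zeta^2).$$
This bounds the part of $T_3$ involving $a$. Exchanging left and right factors bounds the part involving $b$. ∎

**Lemma 2.** *Under Assumption 2, fix $\gamma\in(0,1)$. For large $n$, every fixed unit vector $h$ and every $\delta\ge r^{-1/2}$,*
$$\mathbb P\big(Q(h)\le\delta^2\big)\le(C_\gamma\delta)^{(1-\gamma)(n+m)}+e^{-c_\gamma n^2}.$$

**Proof.** Put $K^2=8/(p\gamma)$, and call $(i,j)$ *large* if $|a_i(h)+b_j(h)|>K\delta$. Suppose at least $\gamma nm/2$ pairs are large. Except with probability $e^{-p\gamma nm/16}$, at least $p\gamma nm/4$ of them are observed, and then $Q(h)>\delta^2$.

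Otherwise, some row $i_0$ and some column $j_0$ each have a fraction less than $\gamma/2$ of large pairs. So at least $(1-\gamma/2)(n+m)-2$ of the other coordinates of $Gh$ lie in intervals of length $2K\delta$ determined by $a_{i_0}(h)$ and $b_{j_0}(h)$. The coordinates are independent. By Berry–Esseen, each lies in a given such interval with probability at most $CK\delta$.

We may assume $CK\delta\le1$. A union bound over $i_0$, $j_0$ and the set of coordinates gives probability at most
$$nm\,2^{n+m}(CK\delta)^{(1-\gamma/2)(n+m)-2}\le(C_\gamma\delta)^{(1-\gamma)(n+m)}.\qquad∎$$

**Lemma 3.** *Under Assumption 2, let $k\asymp n$ and fix $\kappa>0$. Put $R=(\kappa I+\rho G^TLG)^{-1}$ and $u=R_{00}$. Then $\kappa u+u\Phi(ku)=1+o_P(1)$.*

**Proof.** Condition on a pattern for which $\Lambda=\rho L$ has norm $O(1/n)$, which holds whp. The Schur complement formula gives $1/R_{ss}=\kappa+g_s^TF_sg_s$, where
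$$F_s=\kappa\Lambda^{1/2}\big(\kappa I+\Lambda^{1/2}(GG^T-g_sg_s^T)\Lambda^{1/2}\big)^{-1}\Lambda^{1/2}.$$
The matrix $F_s$ is independent of $g_s$ and satisfies $0\preceq F_s\preceq\Lambda$. So $g_s^TF_sg_s-\operatorname{tr}F_s$ has $L^2$ norm $O(n^{-1/2})$. Also, $F_s-F_0$ has rank at most two and norm $O(1/n)$. Averaging over $s$ gives $u=\operatorname{tr}R/(k+1)+o_P(1)$.

Let $\gamma_i$ be the rows of $G$. Put $\delta_i=\rho/(2n)$ for $i\le n$ and $\delta_i=\rho/(2m)$ otherwise. By (10), $\rho G^TLG$ differs from $\sum\delta_i\gamma_i\gamma_i^T$ by a matrix of rank at most two plus one of norm $o_P(1)$. Hence $u=u'+o_P(1)$, where
$$u'=\frac{\operatorname{tr}R'}{k+1},\qquad R'=\Big(\kappa I+\sum_i\delta_i\gamma_i\gamma_i^T\Big)^{-1}.$$

Let $R_i'$ omit the $i$th summand, and put $q_i=\gamma_i^TR_i'\gamma_i$. The Sherman–Morrison formula gives
$$k+1=\kappa\operatorname{tr}R'+\sum_i\frac{\delta_iq_i}{1+\delta_iq_i}.$$
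Since $R_i'$ is independent of $\gamma_i$ and $|\operatorname{tr}R_i'-\operatorname{tr}R'|\le1/\kappa$, each $q_i-\operatorname{tr}R'$ has $L^2$ norm $O(\sqrt n)$. Replace $q_i$ by $\operatorname{tr}R'$ and divide by $k+1$. This gives $1=\kappa u'+u'\Phi((k+1)u')+o_P(1)$, which implies the claim. ∎

## B Algebraic Calculations

**Fact 1.** *Identity (3) holds.*

**Proof.** At coefficients $\lambda$ summing to one, $UV=\mu^2r\mathbf 1\mathbf 1^T+\mu M(\lambda)+P(\lambda,\lambda)$. So the residual at $\lambda+th$ is $W_0+tW_1+t^2W_2$, where
$$\begin{aligned}
W_0&=\mu M(\lambda-e_0)+P(\lambda,\lambda)-P(e_0,e_0),\\
W_1&=\mu M(h)+P(h,\lambda)+P(\lambda,h),\\
W_2&=P(h,h).
\end{aligned}$$
Thus $H=\|W_1\|_\Omega^2+2\langle W_0,W_2\rangle_\Omega$. Up to terms $T_3,T_4$ of total size $O(\epsilon(1+|\lambda|^2)|h|^2)$,
$$\frac{\|W_1\|_\Omega^2}{Nr}=2\rho Q(h)+2|\lambda|^2|h|^2+2\langle\lambda,h\rangle^2,\qquad\frac{\langle W_0,W_2\rangle_\Omega}{Nr}=\langle\lambda,h\rangle^2-h_0^2.\qquad∎$$

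**Fact 2.** *Identity (5) holds.*

**Proof.** Take $\lambda=e_0$ above, so that $W_0=0$. Then
$$2\frac d{dt}\frac{\ell_h(t)}t=\|W_1\|_\Omega^2+4t\langle W_1,W_2\rangle_\Omega+3t^2\|W_2\|_\Omega^2.$$
Divide by $Nr$ and use $h_0=-1$. The result is $2\rho Q(h)+2w+2-8tw+3t^2w^2+E$, which rearranges to (5). ∎

**Fact 3.** *Condition row $i$ of $Y_0,Y_1$ and column $j$ of $Z_0,Z_1$ on (9). Let $\phi$ be the contribution of entry $(i,j)$ to $\ell''(1/2)$ on $[\mathbf x_0,\mathbf x_1]$. Then $|\phi|\le Cr^2$ and $\mathbb E\phi\le(C-2K)\sqrt r$, with $C$ independent of $K$.*

**Proof.** For the row pair, put $A=y'-y$ and $u=\mu\mathbf 1+(y+y')/2$. The column pair gives an independent copy $(B,v)$ of $(A,u)$. With $D=\langle A,v\rangle+\langle u,B\rangle$, the residual at the midpoint is $D/2-\langle A,B\rangle/4$. Hence
$$\phi=D^2+D\langle A,B\rangle-\tfrac12\langle A,B\rangle^2.$$
All four vectors have norm $O(\sqrt r)$, so $|\phi|\le Cr^2$.

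Swapping $y$ and $y'$ preserves (9), fixes $u$ and negates $A$. The same holds for the column pair. The cross terms therefore have mean zero, and
$$\mathbb E\phi=2\,\mathbb Eu^T\Sigma u-\tfrac12\operatorname{tr}\Sigma^2,\qquad\Sigma=\mathbb EAA^T.$$
By permutation invariance, $\Sigma$ has an eigenvalue $\gamma$ on $\mathbf 1$ and a single eigenvalue $\alpha$ on $\mathbf 1^\perp$. Condition (9) gives $\gamma\le r^{-1/2}$ and $r\le|A|^2\le8r$, so $1\le\alpha\le16$.

Now $u^T\Sigma u\le\alpha|u-\mu\mathbf 1|^2+\gamma|u|^2$ and $|u-\mu\mathbf 1|^2=|A|^2/4+\langle y,y'\rangle$. Therefore
$$\mathbb E\phi\le2\alpha\Big(\frac{\alpha(r-1)+\gamma}4-K\sqrt r\Big)+C\gamma r-\frac{\alpha^2(r-1)}2\le(C-2K)\sqrt r.\qquad∎$$
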